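# Finite Length of Almost Self-Contracted Curves and Successive Projections in Finite Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how large an error the basic inequality for projections can tolerate before finite length is lost. First, we prove that in every Banach space of finite dimension $d\ge2$, a bounded curve or sequence which is self-contracted up to a relative error $\lambda<1/(d-1)$ has finite length. For $d\ge3$, this fails in Euclidean space at $\lambda=1/(d-1)$. This settles the problem of Daniilidis, Deville, and Durand-Cartagena on $\lambda$-curves. Next, we allow the error at each single step. In Euclidean space, we show that the tolerable error is then positive but exponentially small in $d$. The positivity answers a second question of the same authors. Finally, under hypotheses on the duality mapping, we apply the results to metric projections, generalized projections, and sunny generalized nonexpansive retractions onto decreasing sets.

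## 1. Introduction

The orthogonal projection has three well-known counterparts in Banach spaces: the metric projection, the generalized projection of Alber [1], and the sunny generalized nonexpansive retraction of Ibaraki and Takahashi [2]. Kawasaki and Manaka [3] used all three for the split feasibility problem. Their arguments rest on the inequalities characterizing these projections and on a decreasing sequence of sets.

In a Hilbert space, successive projections onto decreasing closed convex sets satisfy
$$\|x_j-x_k\|\le\|x_i-x_k\|\qquad(i\le j\le k).$$
Daniilidis, Ley, and Sabourau [4] called curves with this property self-contracted. Building on Manselli and Pucci [5], the papers [6, 7] showed that bounded self-contracted curves in $\mathbb R^d$ have finite length. After work of Lemenant [8] in the plane, Stepanov and Teplitskaya [9] proved this for every finite dimensional norm. Zolotov [10] and Lebedeva, Ohta, and Zolotov [11] treated large classes of metric spaces.

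Outside Hilbert spaces, the three projections need not satisfy this inequality, and the range of the third need not even be convex. When the duality mapping is close to linear, what survives in a Euclidean norm is
$$\|x_j-x_k\|\le\|x_i-x_k\|+\lambda\|x_i-x_j\|\tag{1}$$
for $j=i+1$ and a small $\lambda$. We therefore ask for which $\lambda$ inequality (1) forces finite length, when it is assumed for all triples or only for single steps.

Daniilidis, Deville, and Durand-Cartagena [12] studied such conditions in Euclidean space, with the opposite orientation of time. They called a curve satisfying (1) for all triples a $\lambda$-curve, and proved that bounded continuous $\lambda$-curves in $\mathbb R^d$ have finite length if $\lambda<1/d$, or if $d=2$ and $\lambda<1$. The remaining cases were left open. They also introduced an infinitesimal single step condition, the $\lambda$-cone property, and found a bounded curve of infinite length in $\mathbb R^3$ with this property for $\lambda=1/\sqrt5$. Whether such curves exist for every $\lambda>0$ was left open [12, Remark 4.3]. Durand-Cartagena and Tyson [13] later obtained finite length of $\lambda$-curves, for sufficiently small $\lambda$, in a class of metric spaces containing the finite dimensional normed spaces.

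We prove the following.

* For bounded curves, condition (1) for all triples implies finite length if $\lambda<1/(d-1)$, for every norm in dimension $d\ge2$ and without continuity (Theorem 7). For $d\ge3$, Example 1 shows that this range is exact for the Euclidean norm. Thus, the Euclidean norm is a worst case. The case $\lambda=0$ gives a short proof of the theorem of [9].
* For bounded curves in Euclidean space, the single step conditions imply finite length if $\lambda<d^{-7/2}8^{-d/2}/120$ (Theorem 11). They do not even imply convergence if $d\ge4$ and $\lambda>5^{-(d-3)/4}$ (Theorem 12).

Theorems 8 and 13 give applications to the functional $V$ and the projections used in [3].

## 2. Preliminaries

Throughout, $E$ is a real Banach space of finite dimension $d\ge2$, and $\langle x,f\rangle$ is the value of $f\in E^*$ at $x$. We write $(\cdot,\cdot)$ and $|\cdot|$ for a Euclidean inner product and its norm, and $B$ for the Euclidean unit ball. The direction of $v\ne0$ is $v/\|v\|$. We use the following standard facts.

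(T1) The directions of nonzero vectors $v,w$ differ in norm by at most $2\|v-w\|/\|v\|$.

(T2) (John) There is a Euclidean norm on $E$ with $|x|\le\|x\|\le\sqrt d\,|x|$.

(T3) (Carathéodory) In dimension $n$, each point of the convex hull of a set is a convex combination of at most $n+1$ points of the set.

(T4) For a smooth self-map of the sphere $S^{d-1}$ which is smoothly homotopic to the identity, every regular value has an odd number of preimages [14].

(T5) (Rogers and Shephard [15]) If a convex body $G\subset\mathbb R^d$ contains $0$, then $\operatorname{vol}\operatorname{conv}(G\cup-G)\le2^d\operatorname{vol}G$.

**Definition 1.** A *curve* is any mapping $\gamma$ from a nonempty set $T\subset\mathbb R$ into $E$. In particular, sequences are curves. Its length is the supremum of $\sum_i\|\gamma(t_{i+1})-\gamma(t_i)\|$ over finite increasing families in $T$. We write $\ell(s,t)$ for the length of its restriction to $T\cap[s,t]$.

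Let $\lambda\in[0,1)$ and consider the inequality
$$\|y-z\|\le\|x-z\|+\lambda\|x-y\|.\tag{2}$$
A curve is *$\lambda$-contracted* if (2) holds for $(x,y,z)=(\gamma(s),\gamma(t),\gamma(u))$ whenever $s\le t\le u$. A sequence is *stepwise $\lambda$-contracted* if (2) holds for $(x,y,z)=(x_n,x_{n+1},x_m)$ whenever $m>n$.

A continuous curve on an interval, with values in Euclidean space, has the *$\lambda$-cone property* if
$$(q,\gamma(u)-\gamma(t))\le\lambda|\gamma(u)-\gamma(t)|$$
whenever $u>t$ and $q$ is a limit of directions of $\gamma(s_n)-\gamma(t)$ with $s_n\uparrow t$.

The Euclidean case of (ii) below is essentially [12, Proposition 2.4].

**Lemma 2.** *Let $\lambda\in[0,1)$ and $x,y,z\in E$.*

*(i) If (2) holds, then $\|x-y\|\le\frac2{1-\lambda}\|x-z\|$ and $\|y-z\|\le\frac{1+\lambda}{1-\lambda}\|x-z\|$.*

*(ii) If (2) holds, $\|f\|\le1$, and $\langle z-x,f\rangle=\|z-x\|$, then $\langle y-x,f\rangle\ge-\lambda\|y-x\|$.*

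*(iii) In Euclidean space, (2) follows from*
$$(x-y,z-y)\le\lambda|x-y|\,|z-y|.\tag{3}$$

*Proof.* For (i), insert (2) into $\|x-y\|\le\|x-z\|+\|y-z\|$, and then insert the result into (2). For (ii), note that $\langle y-x,f\rangle\ge\|z-x\|-\|z-y\|$. For (iii), use $|z-x|\,|z-y|\ge|z-y|^2-(x-y,z-y)$. ∎

Let $E$ be smooth and strictly convex, let $J$ be its duality mapping, and put
$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
Let $K\subset E$ be nonempty and closed. If $K$ is convex, the metric projection $P_Kx$ and the generalized projection $\Pi_Kx$ minimize $\|y-x\|$ and $V(y,x)$, respectively, over $y\in K$. If $J(K)$ is convex, the sunny generalized nonexpansive retraction $R_K$ exists, and $R_Kx$ minimizes $V(x,y)$ over $y\in K$ [16]. For the next lemma, see [1, 2] or [3, Section 2].

**Lemma 3.** *Under these respective assumptions, the following hold for $x\in E$ and $z\in K$.*

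*(i) If $y=P_Kx$, then $\langle z-y,J(x-y)\rangle\le0$.*

*(ii) If $y=\Pi_Kx$, then $\langle z-y,Jx-Jy\rangle\le0$ and $V(z,y)\le V(z,x)$.*

*(iii) If $y=R_Kx$, then $\langle x-y,Jz-Jy\rangle\le0$ and $V(y,z)\le V(x,z)$.*

In two applications we assume that, for some $0<\mu\le L$ and all $x,y\in E$,
$$\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2,\qquad\|Jx-Jy\|\le L\|x-y\|.\tag{4}$$
This holds if $E$ is 2-uniformly convex and 2-uniformly smooth; see [17]. Integrating (4) along a segment gives $\mu\|x-y\|^2\le V(x,y)\le L\|x-y\|^2$.

## 3. The Sharp Condition for the Finiteness of Length

The bound $1/d$ in [12] places all directions from a point to its future in an open half-space. For $\lambda\ge1/d$, these directions may surround the origin. We replace the half-space by the complement of a hyperplane. The first lemma is related to the refinements of Carathéodory's theorem by Fenchel and by Hanner and Rådström [18].

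**Lemma 4.** *For any $\sigma>0$ there exists $\delta(d,\sigma)\in(0,1]$ with the following property. Let $\Omega$ be a nonempty set of unit vectors of $E$ such that every convex combination of at most $d$ of them has norm at least $\sigma$. Then there exists $\varphi\in E^*$ with $\|\varphi\|\le1$ and $|\langle v,\varphi\rangle|\ge\delta(d,\sigma)$ for all $v\in\Omega$.*

*Proof.* Identify $E$ with $\mathbb R^d$ by (T2). Let $\mathcal F$ be the family of nonempty compact sets $X\subset B$ for which every convex combination of at most $d$ points of $X$ has Euclidean norm at least $\sigma/\sqrt d$. This family is compact in the Hausdorff metric and contains $\overline\Omega$. The function
$$X\mapsto\max_{|\varphi|=1}\min_{v\in X}|(v,\varphi)|$$
is continuous, and $|\varphi|=1$ implies $\|\varphi\|_{E^*}\le1$. Hence, it suffices to show that each $X\in\mathcal F$ misses some hyperplane $\varphi^\perp$.

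Suppose that $X\cap\varphi^\perp\neq\emptyset$ for every $\varphi\in S^{d-1}$. By (T3) in dimension $d-1$, the convex hull of $X\cap\varphi^\perp$ does not contain $0$. Hence, there is $y_\varphi$ with $(y_\varphi,v)>0$ for all $v\in X\cap\varphi^\perp$. Since $X$ is compact, the same vector is positive on $X\cap\psi^\perp$ for all $\psi$ near $\varphi$. A smooth partition of unity gives a smooth mapping $Y:S^{d-1}\to\mathbb R^d$ such that
$$(Y(\psi),v)>0\qquad(v\in X\cap\psi^\perp).$$
Replacing $Y(\psi)$ by $Y(\psi)+Y(-\psi)$, we may assume that $Y$ is even.

Since $X\cap\psi^\perp$ is nonempty, $Y(\psi)$ is never a multiple of $\psi$. Normalizing $(1-t)\psi+tY(\psi)$ therefore gives a smooth homotopy from the identity to $Y/|Y|$. But the preimages of any value of $Y/|Y|$ come in antipodal pairs. This contradicts (T4). ∎

The functional $\varphi$ need not be monotone along a sequence with directions in $\Omega$. Nevertheless, it controls the length.

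**Lemma 5.** *Let $\delta\in(0,1]$, let $\|\varphi\|\le1$, and let $\Omega$ be a set of unit vectors with $|\langle v,\varphi\rangle|\ge\delta$ and $\|v+w\|\ge\delta$ for all $v,w\in\Omega$. Let $x_0,\dots,x_N$ be distinct points such that the direction of $x_j-x_i$ belongs to $\Omega$ whenever $i<j$. Then*
$$\sum_{k<N}\|x_{k+1}-x_k\|\le150\,\delta^{-7}\operatorname{diam}\{x_0,\dots,x_N\}.$$

*Proof.* Put $\ell_k=\|x_{k+1}-x_k\|$ and $a_i=\langle x_i,\varphi\rangle$. Then
$$\delta\|x_i-x_j\|\le|a_i-a_j|\le\|x_i-x_j\|.$$
Call a difference $x_j-x_i$ *forward* if $i<j$. By (T1), we have the following rule.

(F) If $p$ is forward and $q$ is a difference of two of the points with $\|p-q\|<\delta\|p\|/2$, then $q$ is forward.

Taking $p=x_{k+1}-x_k$ and $q=x_{k+1}-x_l$, we obtain
$$\|x_l-x_k\|\ge\delta\ell_k/2\qquad(l>k).\tag{5}$$

The numbers $a_i$ divide their convex hull into intervals, which we call gaps. Let $I_k$ be the interval between $a_k$ and $a_{k+1}$. We claim that $I_k$ contains a gap of length at least $\delta^2|I_k|/6$.

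Suppose not. List the points whose values lie in $I_k$ as $x_k=y_0,y_1,\dots,y_m=x_{k+1}$, in monotone order of their values. Then $\|y_{i+1}-y_i\|<\delta|I_k|/6$, and some $y_r$ has its value in the middle third of $I_k$. For $i\ge r$, we have $\|y_i-y_0\|\ge|I_k|/3$. Starting from $y_m-y_0$ and applying (F) repeatedly, we find that $y_r-y_0$ is forward. In the same way, $y_m-y_r$ is forward. Thus, the original index of $y_r$ lies strictly between $k$ and $k+1$, which is impossible.

Assign such a gap to each $k$. If it has length $g$, then $g\le\ell_k\le6g/\delta^3$, and $a_k$ is within $6g/\delta^2$ of its midpoint. By (5), the numbers $a_k$ whose indices are assigned to this gap are at least $\delta^2g/2$ apart. Hence, there are at most $1+24\delta^{-4}\le25\delta^{-4}$ of them. The total length of the gaps is at most the diameter, and the result follows. ∎

In a general norm, Lemma 2(ii) compares two directions in one order only. The next proof obtains both orders by an induction on finitely many types of pairs. Finite partitions and colorings also play a role in [9–11].

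**Theorem 6.** *Let $c\in(0,1]$, $b\ge1$, and $0\le\lambda<c/(d-1)$. Let $x_0,\dots,x_N\in E$ be distinct. Suppose that for each pair $i<k$ there is $f_{ik}\in E^*$ with $\|f_{ik}\|\le1$ such that*

*(a) $\langle x_k-x_i,f_{ik}\rangle\ge c\|x_k-x_i\|$;*

*(b) $\langle x_j-x_i,f_{ik}\rangle\ge-\lambda\|x_j-x_i\|$ for $i<j\le k$;*

*(c) $\|x_j-x_i\|\le b\|x_k-x_i\|$ for $i<j\le k$.*

*Then the length of the sequence is at most $C\|x_N-x_0\|$, where $C$ depends only on $d,c,b,\lambda$.*

*Proof.* Choose $\varepsilon>0$ such that $\lambda_1=\lambda+2\varepsilon$ satisfies
$$\sigma:=\frac{c-(d-1)\lambda_1}{d}>0.$$
Partition each of the unit balls of $E$ and $E^*$ into at most $(1+4/\varepsilon)^d$ cells of diameter at most $\varepsilon$. Let $v_{ik}$ be the direction of $x_k-x_i$. The *type* of $(i,k)$ is the pair of cells containing $v_{ik}$ and $f_{ik}$.

We construct constants $C_n$, depending only on $n,d,c,b,\lambda$, such that any subsequence in which at most $n$ types occur has length at most $C_n$ times the distance between its endpoints. This proves the theorem. We may take $C_0=0$.

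Suppose that $C_{n-1}$ is known, and relabel a subsequence with at most $n$ types as $x_0,\dots,x_N$, where $N\ge1$. Put $D=\|x_N-x_0\|$. By (c), the diameter of any subsequence is at most $2b$ times the distance between its endpoints. Say that a type $A$ *precedes* a type $A'$ if there exist $i<j\le k$ such that $(i,j)$ has type $A$ and $(i,k)$ has type $A'$.

*Case 1: every occurring type precedes every occurring type.* By (b) and the size of the cells,
$$\langle v_{ij},f_{kl}\rangle\ge-\lambda_1\qquad\text{for all }i<j\text{ and }k<l.$$
Let $\Omega$ be the set of all $v_{ij}$. In a convex combination $v$ of at most $d$ elements of $\Omega$, some $v_{kl}$ has weight $\theta\ge1/d$. Therefore,
$$\|v\|\ge\langle v,f_{kl}\rangle\ge\theta c-(1-\theta)\lambda_1\ge\sigma.$$
In particular, the sum of two elements of $\Omega$ has norm at least $2\sigma$. Lemmas 4 and 5, with $\delta=\min\{\delta(d,\sigma),2\sigma\}$, bound the length by $300b\delta^{-7}D$.

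*Case 2: an occurring type $A$ does not precede an occurring type $A'$.* Starting from $0$, divide the indices into consecutive blocks $I_1,\dots,I_m$, each as long as possible without containing a pair of type $A$. For $r<m$, maximality gives $i_r\in I_r$ such that $(i_r,\min I_{r+1})$ has type $A$. Hence, no pair $(i_r,k)$ with $k\ge\min I_{r+1}$ has type $A'$.

Put $i_0=0$ and $i_m=N$. The subsequence $x_{i_1},\dots,x_{i_m}$ omits the type $A'$. By the induction hypothesis and (c),
$$\sum_{r=1}^m\|x_{i_r}-x_{i_{r-1}}\|\le bD+2bC_{n-1}D.$$
The part of the sequence from $i_{r-1}$ to $i_r$ consists of at most two pieces of blocks and one step between them. Each piece omits the type $A$. Thus, this part has length at most
$$2b(2C_{n-1}+1)\|x_{i_r}-x_{i_{r-1}}\|.$$

Both cases are covered by $C_n=\max\{300b\delta^{-7},\,2b^2(2C_{n-1}+1)^2\}$. ∎

**Theorem 7.** *Let $E$ be any Banach space of finite dimension $d\ge2$, and let $0\le\lambda<1/(d-1)$. There is a constant $C(d,\lambda)$ such that every $\lambda$-contracted curve in $E$ satisfies*
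$$\ell(s,u)\le C(d,\lambda)\|\gamma(s)-\gamma(u)\|\qquad(s\le u).$$
*In particular, every bounded $\lambda$-contracted curve has finite length.*

*Proof.* Take finitely many parameters from $s$ to $u$, including both, and delete consecutive repetitions among their images. By Lemma 2(i), the remaining points $x_0,\dots,x_N$ are distinct. Let $f_{ik}$ be a norming functional of $x_k-x_i$. By Lemma 2, Theorem 6 applies with $c=1$ and $b=2/(1-\lambda)$. ∎

**Example 1.** Let $d\ge3$ and $\lambda_0=1/(d-1)$. We construct a continuous curve $\gamma:[0,H]\to\mathbb R^d$ of infinite length such that
$$(\gamma(y')-\gamma(y),\gamma(z')-\gamma(z))\ge-\lambda_0|\gamma(y')-\gamma(y)|\,|\gamma(z')-\gamma(z)|\tag{6}$$
whenever $y<y'$ and $z<z'$. By Lemma 2(iii), it is $\lambda_0$-contracted in both orientations. The construction is a sawtooth series of Takagi type.

Choose unit vectors $w_1,\dots,w_d\in\mathbb R^{d-1}$ with sum $0$ and $(w_i,w_j)=-\lambda_0$ for $i\ne j$. Extend them by $w_{n+d}=w_n$. Put
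$$\delta_n=\frac1{\lceil n/d\rceil},\qquad c=\frac{\lambda_0}{24},\qquad\eta=\frac c{d+4}.$$
For $n\ge1$, let $Q_n$ be the set of the $2^{n-1}$ odd multiples of $2^{-n}$ in $(0,1)$. At each $q\in Q_n$, insert into $[0,1]$ an interval $I_q$ of length $\eta\delta_n^22^{1-n}$. We obtain an interval $[0,H]$ with $H=1+\eta\sum\delta_n^2<\infty$. Let $t:[0,H]\to[0,1]$ be the continuous nondecreasing mapping which collapses the inserted intervals. Define
$$s_n(y)=2^{1-n}\sum_{q\in Q_n}\frac{|I_q\cap[0,y]|}{|I_q|}-t(y),\qquad
\gamma(y)=\Big(\eta\sum_{n\ge1}\delta_ns_n(y)w_n,\ y\Big).$$
Each $s_n$ is continuous and $|s_n|\le2^{-n}$, so $\gamma$ is continuous. On $I_q$ with $q\in Q_n$, the first component of $\gamma$ moves by $\eta\delta_n2^{1-n}w_n$. Hence, the length is at least $\eta\sum\delta_n=\infty$.

We claim that each difference $\gamma(y')-\gamma(y)$ with $y<y'$ has the form
$$(aw_m+e,\ h),\qquad a\ge0,\quad h>0,\quad|e|\le ch,\quad a|e|\le ch^2.\tag{7}$$
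Put $h=y'-y$ and $\tau=t(y')-t(y)$. If $\tau=0$, both parameters lie in one $I_q$, and we take $e=0$. Otherwise, let $N$ be the least positive integer with $2^{-N}\le\tau$. The interval $[t(y),t(y')]$ contains at most one point $q$ of $\bigcup_{n<N}Q_n$. If there is such a point $q\in Q_m$, put $a=|I_q\cap[y,y']|/\delta_m$; otherwise, put $a=0$. In both cases,
$$h\ge\tau+\delta_Na.$$
The terms with $n<N$ contribute $aw_m-\eta\tau\sum_{n<N}\delta_nw_n$. Complete blocks of $d$ indices cancel, so $|\sum_{n<N}\delta_nw_n|\le d\delta_N$. The terms with $n\ge N$ contribute a vector of norm at most $\eta\delta_N2^{2-N}\le4\eta\delta_N\tau$. Thus, $|e|\le c\delta_N\tau$, which proves (7).

The conditions in (7) are invariant under positive scaling. For a unit vector of this form, $1\le a+2h$, and hence
$$|e|\le(a+2h)|e|\le3ch^2,\qquad a\le\sqrt{1-h^2}+3ch^2\le1-h^2/4.$$
Let $v,v'$ be two such unit vectors, and put $h_*=\max\{h,h'\}$. Then
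$$(v,v')\ge-\lambda_0aa'-|e|-|e'|\ge-\lambda_0(1-h_*^2/4)-6ch_*^2=-\lambda_0.$$
This proves (6).

Every subarc on which $t$ is not constant has infinite length. Inscribing polygons of length at least $1$ in infinitely many consecutive such subarcs, we also obtain a bounded $\lambda_0$-contracted *sequence* of infinite length.

Theorem 6 also applies to the functional $V$. By Lemma 3(iii), successive sunny generalized nonexpansive retractions onto decreasing sets satisfy the following hypothesis (8) with $\lambda=0$.

**Theorem 8.** *Let $E$ be a smooth $d$-dimensional space satisfying (4), and let $0\le\lambda<\mu/((d-1)L)$. Then every bounded sequence with*
$$V(x_j,x_k)\le V(x_i,x_k)+2\lambda\|x_j-x_i\|\,\|Jx_k-Jx_i\|\qquad(i\le j\le k)\tag{8}$$
*has finite length. For Euclidean space with $d\ge3$ and $\mu=L=1$, the range of $\lambda$ is exact.*

*Proof.* Expanding $V$, we rewrite (8) as
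$$V(x_j,x_i)\le2\langle x_j-x_i,Jx_k-Jx_i\rangle+2\lambda\|x_j-x_i\|\,\|Jx_k-Jx_i\|.$$
Together with (4), this gives (c) with $b=2(1+\lambda)L/\mu$. In particular, after deleting consecutive repetitions the points are distinct. If $f_{ik}$ is the direction of $Jx_k-Jx_i$, then (b) holds, and so does (a) with $c=\mu/L$. Apply Theorem 6.

For the last assertion, take the sequence of Example 1 and put $p=x_j-x_i$ and $q=x_k-x_j$. By (6) and $|q|\le|p+q|+\lambda_0|p|$,
$$|q|^2\le|p+q|^2-|p|^2+2\lambda_0|p||q|\le|p+q|^2+2\lambda_0|p|\,|p+q|,$$
since $2\lambda_0^2\le1$. This is (8) with $\lambda=\lambda_0$. ∎

## 4. Convergence Theorems for Successive Projections

We now allow an error at every step. These errors accumulate in proportion to the length, so we need a quantitative length estimate. Put
$$\kappa=\frac1{4d^2},\qquad M_d=28\,d^{3/2}8^{d/2},\qquad\alpha_d=\frac{d^{-7/2}8^{-d/2}}{120}.$$
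The next proof follows the mean width method of [5, 6]. Its first estimate is as in [12, Lemma 3.1].

**Lemma 9.** *Every $\kappa$-contracted curve in Euclidean $\mathbb R^d$ satisfies $\ell(s,u)\le M_d|\gamma(s)-\gamma(u)|$.*

*Proof.* It suffices to consider a $\kappa$-contracted sequence of distinct points $x_0,\dots,x_N$. Fix $k<N$, and let $\Sigma$ be the set of directions of $x_j-x_k$ with $j>k$. By Lemma 2(ii), their mutual inner products are at least $-\kappa$. By (T3), each point of $\operatorname{conv}\Sigma$ has squared norm at least
$$\frac{1+\kappa}{d+1}-\kappa\ge\frac1{2d}=:\sigma^2.$$
Hence, there is a unit vector $u$ with $(u,v)\ge\sigma$ for all $v\in\Sigma$.

Let $T$ be the convex cone generated by $\Sigma$, let $T^*$ be its dual cone, and put
$$G=\{w\in B:(w,v)\ge-\kappa/\sigma\text{ for all }v\in\Sigma\}.$$
Clearly, $T^*\cap B\subset G$. If $w=\sum t_iv_i\in B$ with $t_i\ge0$ and $v_i\in\Sigma$, then $\sigma\sum t_i\le(u,w)\le1$. Therefore, $T\cap B\subset G$ as well.

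By Moreau's decomposition, each point of $B$ is $p-q$ with orthogonal $p\in T$ and $q\in T^*$. Since $|p|+|q|\le\sqrt2$, we obtain $B/\sqrt2\subset\operatorname{conv}(G\cup-G)$. By (T5), $\operatorname{vol}G\ge8^{-d/2}\operatorname{vol}B$.

Put $G_k=G+u/d$. This set occupies a fraction at least $8^{-d/2}/\mathrm e$ of the ball $(1+1/d)B$. For $w\in G_k$ and $v\in\Sigma$,
$$(w,v)\ge\sigma/d-\kappa/\sigma=(2d)^{-3/2}.$$
The numbers $m_k(w)=\min_{j\ge k}(w,x_j)$ are nondecreasing in $k$. By Lemma 2(i),
$$m_{k+1}(w)-m_k(w)\ge(2d)^{-3/2}\,\frac{1-\kappa}2\,|x_{k+1}-x_k|\qquad(w\in G_k),$$
while for all $w\in(1+1/d)B$,
$$m_N(w)-m_0(w)\le\frac32\cdot\frac{1+\kappa}{1-\kappa}\,|x_N-x_0|.$$
Average over this ball and sum over $k$. Since $\kappa\le1/16$ gives $3\mathrm e\,2^{3/2}(1+\kappa)/(1-\kappa)^2<28$, the result follows. ∎

Let $M=C(d,\kappa)$ be the constant of Theorem 7, or let $M=M_d$ if $E$ is Euclidean. Fix $\alpha\in(0,1)$ such that
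$$\alpha\big(2+(1+\alpha)M\big)\le\kappa(1-\alpha).\tag{9}$$
In the Euclidean case, $\alpha=\alpha_d$ satisfies (9). Call a curve *admissible* if it is $\kappa$-contracted and
$$\|\gamma(t)-\gamma(u)\|\le\|\gamma(s)-\gamma(u)\|+\alpha\,\ell(s,t)\qquad(s\le t\le u).\tag{10}$$
An inequality of the form (10) appears in [12, Lemma 4.1].

**Lemma 10.** *Let $\gamma$ be an admissible curve with first point $y$. Suppose that $x$ satisfies $\|y-z\|\le\|x-z\|+\alpha\|x-y\|$ for every point $z$ of $\gamma$. Then the curve obtained by placing $x$ before $\gamma$ is admissible.*

*Proof.* Only triples starting at $x$ are new. For them, (10) follows by combining the hypothesis with (10) for triples starting at $y$. By the choice of $M$ and Lemma 2(i), the length from $x$ to a point $z$ of $\gamma$ is at most
$$\|x-y\|+M\|y-z\|\le\frac{2+(1+\alpha)M}{1-\alpha}\|x-z\|\le\frac\kappa\alpha\|x-z\|.$$
Inserting this into (10) shows that the new curve is $\kappa$-contracted. ∎

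**Theorem 11.** *Let $d\ge2$.*

*(i) There is $\alpha>0$, depending only on $d$, such that every bounded stepwise $\alpha$-contracted sequence in a $d$-dimensional Banach space has finite length.*

*(ii) Let $0\le\lambda<\alpha_d$. In Euclidean $\mathbb R^d$, every stepwise $\lambda$-contracted sequence and every continuous curve with the $\lambda$-cone property satisfies*
$$\ell(s,u)\le M_d|\gamma(s)-\gamma(u)|\qquad(s\le u).$$
*In particular, it has finite length if it is bounded.*

*Proof.* A single point is admissible. By Lemma 10 and backward induction, every finite stepwise $\alpha$-contracted sequence is admissible. Theorem 7 and Lemma 9 now give the assertions on sequences.

Let $\gamma$ be continuous with the $\lambda$-cone property, and take $\alpha=\alpha_d$. Fix a parameter $t$. Since the unit sphere is compact and $\lambda<\alpha$, all parameters $s<t$ sufficiently close to $t$ satisfy
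$$(\gamma(s)-\gamma(t),\gamma(u)-\gamma(t))\le\alpha|\gamma(s)-\gamma(t)|\,|\gamma(u)-\gamma(t)|\qquad(u\ge t).\tag{11}$$

Let $P$ be a finite set of parameters, with minimum $a$ and maximum $b$. Consider the nonempty compact sets $Q\subset[a,b]$ such that $P\cap[\min Q,b]\subset Q$ and $\gamma|_Q$ is admissible. The set $\{b\}$ is one of them. Order them by $Q\preceq Q'$ if $Q=Q'\cap[\min Q,b]$.

The union of a chain, together with its infimum, is an upper bound. Indeed, this set is compact, and both inequalities defining admissibility pass to the infimum by the continuity of $\gamma$ and the monotonicity of length. By Zorn's lemma, there is a maximal $Q$.

If $t=\min Q>a$, choose $s<t$ satisfying (11), with $s>a$ and no point of $P$ in $(s,t)$. By Lemmas 2(iii) and 10, $Q\cup\{s\}$ contradicts maximality. Hence, $P\subset Q$. Since $P$ was arbitrary, $\gamma$ is $\kappa$-contracted, and Lemma 9 applies. ∎

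An exponentially small error is unavoidable. The following construction iterates the helix of [12, Lemma 4.4] and winds the result around a planar spiral.

**Theorem 12.** *Let $d\ge4$ and $5^{-(d-3)/4}<\lambda<1$. In Euclidean $\mathbb R^d$ there exist a bounded smooth curve on $[0,\infty)$ with the $\lambda$-cone property and a bounded stepwise $\lambda$-contracted sequence $\{x_n\}$, each of which has a whole circle of cluster points. Moreover, there are decreasing compact sets $K_n$ such that $x_{n+1}$ is the unique nearest point of $K_n$ to $x_n$, and (3) holds for $x=x_n$, $y=x_{n+1}$, and every $z\in K_n$.*

*Proof.* Put $k=\lfloor d/2\rfloor-1$ and $W=5^{k/2}$, so that $1/W<\lambda$. We work in $\mathbb C\times\mathbb C^k\subset\mathbb R^d$.

Put $a_j=2\cdot5^{(j-1)/2}$. We choose $\omega_1,\dots,\omega_k>0$ successively so that each function
$$F_j(\tau)=1+\sum_{i=1}^ja_i^2\,\frac{\sin\omega_i\tau}{\omega_i\tau}$$
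has a positive infimum on $[0,\infty)$. Note that $F_{j-1}(0)=5^{j-1}=a_j^2/4$ and $\inf_{t>0}(\sin t)/t>-1/4$. Hence, $F_j$ has a positive lower bound on some interval $[0,\tau_0]$ independent of $\omega_j$. For $\tau\ge\tau_0$, the new term is smaller than $\frac12\inf F_{j-1}$ in absolute value if $\omega_j$ is large. This completes the choice.

Define $h(\theta)=(a_j\omega_j^{-1}\mathrm e^{\mathrm i\omega_j\theta})_{j=1}^k$. Its norm is a constant $h_0$, we have $1+|h'|^2=W^2$, and
$$\tau+(h'(\theta),h(\theta+\tau)-h(\theta))=\tau+(h'(\theta+\tau),h(\theta+\tau)-h(\theta))=\tau F_k(\tau).\tag{12}$$
Fix $R>4W$ and $\lambda_1$ with $1/W+4h_0/R<\lambda_1<\lambda$. For small $\varepsilon\in(0,1/R)$, put
$$\rho(s)=\varepsilon^2\mathrm e^{-s},\qquad c(s)=(1+\varepsilon\mathrm e^{-s})\mathrm e^{\mathrm is},\qquad
\gamma(s)=\big(c(s),\ \rho(s)h(1/\rho(s))\big).$$
All $O(\varepsilon)$ terms below are uniform in $s\ge0$. Fix $s$, write $\rho=\rho(s)$ and $\theta=1/\rho$, and let $u=s+\tau\rho$.

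If $0\le\tau\le R$, then $1/\rho(u)=\theta+\tau+O(\varepsilon)$, and hence
$$\gamma'(u)=(\mathrm i\mathrm e^{\mathrm is},h'(\theta+\tau))+O(\varepsilon).\tag{13}$$
Integrating and using (12), we find that both $(\gamma'(s),\gamma(u)-\gamma(s))$ and $(\gamma'(u),\gamma(u)-\gamma(s))$ equal $\rho\tau(F_k(\tau)+O(\varepsilon))$. They are positive for $\tau>0$ if $\varepsilon$ is small. In particular, $|\gamma(u)-\gamma(s)|$ is strictly increasing in this range.

If $\tau\ge R$, then
$$|\gamma(u)-\gamma(s)|\ge|c(u)-c(s)|\ge R\rho/2.\tag{14}$$
Indeed, for $u-s\le1$ the arguments of $c(u)$ and $c(s)$ give the lower bound $(u-s)/2$, and for $u-s\ge1$ their moduli differ by at least $\varepsilon\mathrm e^{-s}/2$. The second component of $\gamma(u)-\gamma(s)$ has norm at most $2\rho h_0$. Therefore,
$$\frac{|(\gamma'(s),\gamma(u)-\gamma(s))|}{|\gamma'(s)|\,|\gamma(u)-\gamma(s)|}\le\frac{|c'(s)|}{|\gamma'(s)|}+\frac{4h_0}R=\frac1W+\frac{4h_0}R+O(\varepsilon)<\lambda_1.$$
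Thus, $\gamma$ has the $\lambda_1$-cone property. Its cluster set is the unit circle of the first coordinate.

Put $s_1=0$, $s_{n+1}=s_n+\varepsilon\rho(s_n)$, and $x_n=\gamma(s_n)$. Since $s_n\to\infty$ and $s_{n+1}-s_n\to0$, the sequence has the same cluster set. Let $K_n$ be the closure of $\{x_m:m>n\}$. By (13),
$$x_{n+1}-x_n=\varepsilon\rho(s_n)\big(\gamma'(s_{n+1})+O(\varepsilon)\big).$$
For small $\varepsilon$, this gives (3) for all $z\in K_n$. It also gives $|x_{n+1}-x_n|<R\rho(s_n)/2$. Together with (14) and the strict monotonicity above, this proves the assertion on nearest points. ∎

Finally, we return to the three projections, which may be mixed in any order.

**Theorem 13.** *Let $E$ be a smooth and strictly convex space of finite dimension $d\ge2$, and let $K_1\supset K_2\supset\cdots$ be closed sets with a common point. Let $x_1\in E$ and $x_{n+1}=T_nx_n$. Here, for each $n$, either $K_n$ is convex and $T_n\in\{P_{K_n},\Pi_{K_n}\}$, or $J(K_n)$ is convex and $T_n=R_{K_n}$.*

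*(i) Identify $E^*$ with $E$ by an inner product, and suppose that $J-I$ is $\lambda$-Lipschitz for its norm $|\cdot|$, where $\lambda<\alpha_d$. Then*
$$\sum_n|x_{n+1}-x_n|\le M_d|x_1-z|\qquad\text{for every }z\in\textstyle\bigcap_nK_n.$$

*(ii) Suppose instead that (4) holds, that only $\Pi_{K_n}$ and $R_{K_n}$ are used, and that $\{x_n\}$ has a cluster point near which $J$ is continuously differentiable. Then $\{x_n\}$ has finite length.*

*In both cases, $\{x_n\}$ converges to a point of $\bigcap_nK_n$.*

*Proof.* (i) Write $J=I+(J-I)$ in the three variational inequalities of Lemma 3, and recall that $J0=0$. Each of them gives (3) for $x=x_n$, $y=x_{n+1}$, and all points of $K_n$. Hence, for $z\in\bigcap_nK_n$, the finite sequence $x_1,\dots,x_n,z$ is stepwise $\lambda$-contracted. Apply Theorem 11(ii).

(ii) Let $z$ be the cluster point; it belongs to every $K_n$. The derivative $J'(z)$ is the Hessian of $\|\cdot\|^2/2$ at $z$, and it is positive definite by (4). Use it as the inner product. Then $J-I$ is $(\alpha_d/2)$-Lipschitz on some ball $U=\{x:|x-z|<r\}$. By Lemma 3 and (4), there is $b\ge1$ such that $|x_{n+1}-z|\le b|x_n-z|$ for all $n$.

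Choose $k$ with $bM_d|x_k-z|<r$. Suppose that $x_k,\dots,x_n\in U$. As in (i), the sequence $x_k,\dots,x_n,z$ has length at most $M_d|x_k-z|$. In particular, $|x_n-z|\le M_d|x_k-z|$, and so $x_{n+1}\in U$. By induction, the length estimate holds for all $n\ge k$.

In both cases, the limit belongs to every $K_n$ because these sets are closed and decreasing. ∎

**Remark 14.** The number $1/(d-1)$ is the exact threshold for the Euclidean norm and for the class of all $d$-dimensional norms. We do not determine the threshold of each individual norm. For the single step conditions in Euclidean space, Theorems 11 and 12 show that the threshold decays exponentially, but they leave its rate between $8^{-d/2}$ and $5^{-d/4}$. The sets in Theorem 12 are not convex, and we do not claim that the smallness assumption in Theorem 13(i) is necessary.

## References

[1] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Dekker, New York, 1996.

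[2] T. Ibaraki and W. Takahashi, "A new projection and convergence theorems for the projections in Banach spaces," *Journal of Approximation Theory*, vol. 149, pp. 1–14, 2007.

[3] T. Kawasaki and H. Manaka, "The split feasibility problem with some projection methods in Banach spaces," *Abstract and Applied Analysis*, vol. 2020, Article ID 2913087, 2020.

[4] A. Daniilidis, O. Ley, and S. Sabourau, "Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions," *Journal de Mathématiques Pures et Appliquées*, vol. 94, pp. 183–199, 2010.

[5] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[6] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, pp. 1211–1239, 2015.

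[7] M. Longinetti, P. Manselli, and A. Venturi, "On steepest descent curves for quasi convex families in $\mathbb R^n$," *Mathematische Nachrichten*, vol. 288, pp. 420–442, 2015.

[8] A. Lemenant, "Rectifiability of non Euclidean planar self-contracted curves," arXiv:1604.02673.

[9] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," *Journal of the London Mathematical Society*, vol. 96, pp. 455–481, 2017.

[10] V. Zolotov, "Sets with small angles in self-contracted curves," arXiv:1804.00234.

[11] N. Lebedeva, S. Ohta, and V. Zolotov, "Self-contracted curves in spaces with weak lower curvature bound," arXiv:1902.01594.

[12] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," *Journal of Optimization Theory and Applications*, vol. 182, pp. 81–109, 2019. Statement numbers refer to arXiv:1802.09637.

[13] E. Durand-Cartagena and J. T. Tyson, "Metric spaces with small rough angles and the rectifiability of rough self-contracting curves," preprint, 2025.

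[14] J. Milnor, *Topology from the Differentiable Viewpoint*, University Press of Virginia, Charlottesville, 1965.

[15] C. A. Rogers and G. C. Shephard, "Convex bodies associated with a given convex body," *Journal of the London Mathematical Society*, vol. 33, pp. 270–281, 1958.

[16] F. Kohsaka and W. Takahashi, "Generalized nonexpansive retractions and a proximal-type algorithm in Banach spaces," *Journal of Nonlinear and Convex Analysis*, vol. 8, pp. 197–209, 2007.

[17] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[18] O. Hanner and H. Rådström, "A generalization of a theorem of Fenchel," *Proceedings of the American Mathematical Society*, vol. 2, pp. 589–593, 1951.
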